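# Trapped Students: Spurious Minima of Label Mixing with Three or More Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Student-Label Mixing (SLaM) trains a student on a noisy teacher's labels by passing the student's prediction through a model of the teacher's errors. Like other forward corrections, it is consistent but non-convex. For a linear softmax student and two separable classes, the non-convexity creates no stationary points. We ask whether this remains true with more classes, or can be restored by changing the output layer. Both answers are negative. With three or more classes, for every link function, there are separable data on which gradient flow from the origin converges to a strict local minimum that misclassifies almost every example. This happens with exact noise parameters and unlimited data. The same holds for forward correction with every invertible noise matrix, except those that overwrite the label with one fixed class at a constant rate. These results follow from a characterization of the losses that have strict local minima on separable data. We also give a bounded variant of SLaM whose gradient flow learns every linear classifier with a margin.

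## 1 Introduction

In distillation with unlabeled examples, a teacher labels a large pool of data and a student is trained on the result. The teacher's mistakes then become label noise. A widely used remedy is *forward correction* [2]: add the same noise to the student's prediction before evaluating the cross-entropy. Kontonis et al. [1] adapted this idea to distillation with many classes. Their method, SLaM, uses the teacher's accuracy and its top-$k$ predictions to define the noise.

Kontonis et al. prove that the ground truth minimizes the SLaM objective for any number of classes. Their optimization analysis covers two. There the objective is non-convex, but the expected descent direction at every example correlates positively with the true halfspace. This leaves a basic question about the mixing operation.

> *With more than two classes, is the SLaM objective of a linear student still free of spurious minima? If not, can another output layer remove them?*

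We show that spurious minima appear at three classes and that no link function removes them. The cause is that a mixed loss rewards hedging among wrong answers. If the true class is 1, a student that splits its prediction between classes 2 and 3 explains the teacher's mistakes better than one that commits to class 2. Raising a wrong logit can therefore lower the expected loss. A single point where this happens is enough to trap training.

Our results are the following.

1. **A characterization.** Under mild regularity conditions, a loss has no strict local minimum on separable data if and only if raising a wrong logit never lowers it. Otherwise gradient flow from the origin can converge to error $1-\epsilon$ at margin $\Omega(\epsilon)$ (Theorem 4.2).
2. **A classification of forward corrections.** With at least three classes, SLaM fails this test for every link. We determine exactly which invertible noise matrices pass it for some link (Theorem 5.1). SLaM has bad local minima even when the classes form arbitrarily tight, well-separated clusters (Theorem 5.3).
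3. **A repair.** We give a bounded loss that equals SLaM for two classes. With a heavy-tailed link, its gradient flow learns any number of classes in polynomial time (Theorem 6.1).

## 2 Related Work

**Loss Correction.** Backward correction replaces the loss by an unbiased estimate of the clean loss [3]. Forward correction is consistent [2] but non-convex [4]. Recent work traces its failures to overfitting on finite samples [5], even when the noise matrix is known exactly [6]. The failure studied here occurs in the population objective. For well-specified binary logistic regression, Song et al. [7] show that the forward likelihood has a unique stationary point in a ball, with high probability. We know of no earlier characterization of the multi-class landscape.

**Learning Noisy Linear Classifiers.** The iteration of [1] learns $\gamma$-margin halfspaces from $O(1/(\gamma^2\epsilon^2))$ noisy samples, and a similar rate is now known under Massart noise [8]. That iteration uses an example-dependent step size, which turns the SLaM gradient into a multiple of the backward-corrected gradient. It therefore does not describe ordinary descent on the SLaM objective. With three classes, some singular noise matrices make learning hard for statistical queries [9]. Our matrices are invertible, so backward correction makes our instances convex.

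**Local Minima on Separable Data.** For a single output, monotone error functions avoid bad local minima on separable data [10, 11], whereas least squares need not [12]. The easy half of Theorem 4.2 is this perceptron argument, with the sign pattern of the multi-class updates of [13]. Our contribution is the converse. Single neurons can have many local minima on data they cannot fit [14]. Long and Servedio [15] defeat convex losses under label noise using heavily weighted short examples, a device we also use.

## 3 Label Mixing with a General Output Layer

There are $L$ classes. Let $\Delta$ be the probability simplex, with vertices $e_g$ and center $u$. Logits lie in $H=\{z\in\mathbf R^L:\sum_j z_j=0\}$. We extend functions on $H$ to $\mathbf R^L$ by invariance under adding a constant to all coordinates, and $\partial_j$ refers to this extension. Let
$$C_g=\{z\in H: z_g>z_j\text{ for all }j\ne g\},$$
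and let $c_g\in C_g$ be the unit vector along $e_g-u$. Matrix norms are Frobenius norms.

**Linear Students.** A *problem with margin $\gamma>0$* is a distribution on the unit ball of $\mathbf R^d$ whose true classes $g(x)$ satisfy
$$(W^*x)_{g(x)}-(W^*x)_j\ge\gamma\qquad\text{for all }j\ne g(x),$$
for some linear $W^*:\mathbf R^d\to H$ of norm 1. A student is a linear map $W:\mathbf R^d\to H$. Its error is $\mathbf P[Wx\notin C_{g(x)}]$, and its predicted distribution is $F(Wx)$.

**Definition 3.1 (Link).** A *link* is a $C^2$ map $F$ from $H$ to the interior of $\Delta$ such that:

1. $F(z)$ and $z$ have their largest entries in the same positions;
2. $F_j(z)\to0$ whenever $\max_i z_i-z_j\to\infty$;
3. the derivative $DF(0):H\to H$ is invertible.

Examples are softmax at any temperature, the multinomial probit, and the heavy-tailed tempered softmax of [16].

**Forward Correction.** Let $T$ be an invertible row-stochastic matrix, where $T_{gy}$ is the probability that class $g$ receives label $y$. The expected forward-corrected loss of a prediction $f$ on class $g$ is
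$$\lambda_g(f)=-\sum_{y:\,T_{gy}>0}T_{gy}\log (f^\top T)_y. \tag{1}$$

**SLaM.** The teacher of [1] reports a set $S$ of $k\ge2$ classes containing the truth. Its label $y$ is correct with probability $\alpha$ and is otherwise uniform on the rest of $S$. Since $y\in S$, the SLaM loss equals
$$-\log(a+bf_y),\qquad a=\frac{1-\alpha}{k-1},\quad b=\alpha-a.$$
We assume $a,b>0$, that is, $1/k<\alpha<1$.

Our negative results need only a simple teacher: $\alpha$ and $k$ are constant, and the wrong members of $S$ are uniformly random. The expected loss is then
$$\lambda_g(f)=-\alpha\log(a+bf_g)-\frac{1-\alpha}{L-1}\sum_{j\ne g}\log(a+bf_j). \tag{2}$$

**Remark 3.2 (Unnormalized Mixing).** The experiments of [1] use $a=1-\alpha$ and $b=2\alpha-1$. Our results about (2) also hold for this choice when $1/2<\alpha<1$, with the same proofs.

## 4 Which Losses Trap a Linear Student?

In this section a *loss* is any family of $C^2$ functions $\Lambda_1,\dots,\Lambda_L:H\to\mathbf R$. Here $\Lambda_g$ is the expected loss on class $g$, after averaging over the label noise. For the methods above, $\Lambda_g=\lambda_g\circ F$. The objective is
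$$\mathcal L(W)=\mathbf E[\Lambda_{g(x)}(Wx)].$$

A *trap* is a stationary point with positive definite Hessian to which the gradient flow $\dot W=-\nabla\mathcal L(W)$ converges from $W=0$. Its basin of attraction is open, so it attracts all sufficiently small initializations.

**Definition 4.1 (Regular and Monotone Losses).** A loss is *regular* if:

- **(R1)** $\inf_{z\notin C_g}\Lambda_g(z)>\inf_z\Lambda_g(z)>-\infty$ for every $g$;
- **(R2)** the vectors $\nabla\Lambda_g(0)$ span $H$, and $\sum_g\nabla^2\Lambda_g(0)$ is positive definite on $H$.

It is *monotone* if $\partial_j\Lambda_g(z)\ge0$ for all $z$ and all $j\ne g$.

Condition (R1) says that nearly minimizing the loss forces the right prediction. Condition (R2) excludes degeneracy at initialization.

**Theorem 4.2 (Monotonicity Dichotomy).** *Consider a regular loss.*

1. *If it is monotone, then $\mathcal L$ has no strict local minimum on any problem with a margin. If also the gradients $\nabla\Lambda_g$ never vanish, then $\mathcal L$ has no stationary point.*
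2. *If it is not monotone, there is a constant $c>0$, depending only on the loss, with the following property. For every $\epsilon\in(0,1)$, some finitely supported problem in dimension $2(L-1)$ with margin $c\epsilon$ has a trap with error at least $1-\epsilon$.*

The proof is in Appendix A. It shows that one violation of monotonicity lets us cancel any gradient using correctly separated examples, while adding almost no curvature.

**Remark 4.3 (Finite Samples).** Traps persist under small $C^2$ perturbations (Lemma A.4). Hence, almost surely, the empirical objectives of forward correction and SLaM inherit these traps for all large enough samples.

## 5 Spurious Minima of Forward Correction and SLaM

Call $T$ a *replacement matrix* if, after permuting its columns,
$$T=(1-\eta)I+\eta\,\mathbf 1e_r^\top$$
for some class $r$ and some $\eta\in[0,1)$. Such noise overwrites the label with $r$ at a fixed rate. The case $\eta=0$ is noiseless.

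**Theorem 5.1 (Classification of Forward Corrections).** *Let $L\ge3$.*

1. *For every link, the SLaM loss (2) is regular and not monotone.*
2. *If $T$ is invertible and is not a replacement matrix, then for every link the loss (1) is regular and not monotone.*
3. *If $T$ is a replacement matrix, then with softmax the loss (1) has no stationary point on any problem with a margin.*

*In cases 1 and 2, gradient flow can therefore converge to error at least $1-\epsilon$ at margin $\Omega(\epsilon)$.*

The proof is in Appendix B. Case 2 includes uniform noise and pair-flip noise at arbitrarily small positive rates.

**Remark 5.2 (The Wrong Sign).** For softmax and the loss (1), writing $f=F(z)$,
$$\partial_j\Lambda_g(z)=f_j\Big(1-\sum_y\frac{T_{gy}T_{jy}}{(f^\top T)_y}\Big). \tag{3}$$
Take three classes and uniform noise with accuracy $0.8$. Let the truth be $g=1$, and let $f\to e_2$. For $j=3$ the sum tends to $1.6125$. Descent then raises the logit of class 3, which is neither the truth nor the current prediction.

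The margin in Theorem 5.1 depends on the link, so one might hope that a large margin removes the bad minima. It does not.

**Theorem 5.3 (Bad Minima at Large Margin).** *Let $L\ge3$, fix any link, and let $\epsilon,\delta\in(0,1)$. There is a finitely supported distribution on $H\times H$, with every example of class $g$ within distance $\delta$ of $(0,c_g)$, on which the SLaM objective has a local minimum with error at least $1-\epsilon$.*

The proof is in Appendix C. We do not claim that these minima attract the origin.

## 6 A Monotone Variant of SLaM

Theorem 4.2 suggests making the expected loss depend only on the probability of the true class. We now allow the general teacher of [1], with known $\alpha(x)$ and $k(x)$ and an arbitrary observed set $S\ni g(x)$. With $a=(1-\alpha)/(k-1)$ and $b=\alpha-a$, define
$$h(t)=-\alpha\log(a+bt)-(1-\alpha)\log(1-a-bt),$$
$$\ell(y,f)=\frac1b\Big(h(f_y)-a\sum_{j\in S}h(f_j)\Big). \tag{4}$$

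The function $h$ is the expected mixed loss of a one-versus-rest prediction, and (4) is its backward correction in the sense of [3]. Indeed, $\mathbf E[h(f_y)\mid x,S]=bh(f_g)+a\sum_{j\in S}h(f_j)$, so the expected loss is $h(f_g)$. The loss (4) is bounded. For $L=2$ it simplifies to the SLaM loss $-\log(a+bf_y)$.

We use the tempered softmax of [16] with parameter 2:
$$F_j(z)=\frac1{\nu-z_j},\qquad\text{where }\nu>\max_j z_j\text{ is chosen so that }\sum_jF_j(z)=1. \tag{5}$$

**Theorem 6.1 (Convergence of Monotone SLaM).** *Suppose $a(x),b(x)\ge\beta>0$ for all $x$. On every problem with margin $\gamma\le1$, gradient flow from $0$ on the loss (4) with link (5) has error at most $\epsilon$ at all times after $\mathrm{poly}(L,1/\beta,1/\gamma,1/\epsilon)$.*

The proof is in Appendix D. Together with Theorem 5.1, it shows that some link makes gradient flow on the SLaM loss (2) learn all problems with a margin if and only if $L=2$.

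## 7 Conclusion, Limitations, and Broader Impact

Mixing preserves the global minimizer, but with three classes it rewards raising wrong logits. This property is exactly what permits strict local minima on separable data. Changing the link cannot remove it, whereas changing the loss can.

Our negative results concern linear students, hard labels and worst-case distributions. They do not conflict with the empirical gains in [1], and we have not tested (4) experimentally. We do not estimate the constant in Theorem 4.2, and the polynomial in Theorem 6.1 is large. It remains open whether a link tuned to a known margin can steer the flow from the origin past the bad minima.

For practice, the results show that an accurate noise model and abundant data do not by themselves guarantee that a forward-corrected student is accurate.

## A The Monotonicity Dichotomy

Here we prove Theorem 4.2. The partial derivatives of $\Lambda_g$ sum to zero, so
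$$\nabla\Lambda_g(z)\cdot\zeta=-\sum_{j\ne g}\partial_j\Lambda_g(z)\,(\zeta_g-\zeta_j). \tag{6}$$
Thus the loss is monotone if and only if (6) is nonpositive for all $g$, all $z$ and all $\zeta\in C_g$.

For part 1, take $\zeta=W^*x$. Then $\langle\nabla\mathcal L(W),W^*\rangle\le0$ for every $W$, which excludes strict local minima. The inequality is strict if the gradients $\nabla\Lambda_g$ never vanish.

Part 2 needs four lemmas. Let $\mathcal M$ be the space of linear maps $H\to H$.

**Lemma A.1 (Rigidity).** *If $V\in\mathcal M$ maps each $\overline{C_g}$ into itself, then $V=sI$ for some $s\ge0$.*

*Proof.* The intersection $\bigcap_{g\ne j}\overline{C_g}$ is the ray through $-c_j$. Hence $Vc_j=s_jc_j$ with $s_j\ge0$. Up to scale, the only linear relation among the $c_j$ is $\sum_jc_j=0$. So all $s_j$ are equal. ∎

**Lemma A.2 (Curvature).** *Under (R1), $\nabla^2\Lambda_1(z^+)$ is positive definite at some $z^+\in H$.*

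*Proof.* Let $m=\inf\Lambda_1$, and choose $\kappa>0$ with $\Lambda_1\ge m+\kappa$ outside $C_1$. Choose $z^0$ with $\Lambda_1(z^0)<m+\kappa/2$.

Consider the vectors $v\in H$ with $v\cdot z>0$ on $\overline{C_1}\setminus\{0\}$ and $v\cdot z^0<\kappa/2$. They form an open set that contains small positive multiples of $c_1$. For each such $v$, the function $\Lambda_1(z)+v\cdot z$ is coercive on $\overline{C_1}$ and is larger on the boundary than at $z^0$. It therefore has an interior minimizer, where $\nabla\Lambda_1=-v$ and $\nabla^2\Lambda_1\succeq0$.

By Sard's theorem, the critical values of the $C^1$ map $\nabla\Lambda_1:H\to H$ have measure zero. So for some $v$ this Hessian is nonsingular. ∎

**Lemma A.3 (Pinning).** *Suppose the loss is regular and not monotone. Then there are finitely many classes $g_l$, offsets $z_l\in H$, vectors $\zeta_l\in C_{g_l}$ and weights $p_l>0$ such that*
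$$V\mapsto\sum_lp_l\,\Lambda_{g_l}(z_l+V\zeta_l)$$
*has zero gradient and positive definite Hessian at $V=0$.*

*Proof.* We first show that the matrices $\nabla\Lambda_g(z)\zeta^\top$, over all $g$, $z\in H$ and $\zeta\in C_g$, generate $\mathcal M$ as a convex cone. Otherwise some $V\ne0$ satisfies
$$\nabla\Lambda_g(z)\cdot V\zeta\le0\qquad\text{for all }g,\ z\in H,\ \zeta\in C_g.$$
Then $\Lambda_g$ is nonincreasing along every ray $z+tV\zeta$. Start at a point $z$ whose loss is below $\inf_{H\setminus C_g}\Lambda_g$. The ray never leaves $C_g$, so $V\zeta\in\overline{C_g}$. Lemma A.1 gives $V=sI$ with $s>0$. By (6) the loss is monotone, a contradiction.

Now take a basis $\omega_1,\dots,\omega_{L-1}$ of $H$ inside $C_1$. By Lemma A.2,
$$P_0(V)=\sum_i\Lambda_1(z^++V\omega_i)$$
has positive definite Hessian at $0$. By the first paragraph,
$$-\nabla P_0(0)=\sum_lq_l\nabla\Lambda_{g_l}(z_l)\zeta_l^\top$$
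for finitely many $q_l>0$, $z_l\in H$ and $\zeta_l\in C_{g_l}$. For every $r>0$, the function
$$P_0(V)+\sum_l\frac{q_l}{r}\,\Lambda_{g_l}(z_l+rV\zeta_l)$$
has zero gradient at $0$. Its Hessian there is $\nabla^2P_0(0)+O(r)$, which is positive definite for small $r$. ∎

**Lemma A.4 (Stability).** *Let $\Phi_n\to\Phi$ in $C^2$ on compact sets, and suppose the flow of $\Phi$ from $0$ converges to $W_0$. Suppose that, for large $n$, $\nabla^2\Phi_n\succ0$ on a fixed ball around $W_0$ and $\Phi_n$ has a stationary point $W_n\to W_0$. Then $W_n$ is a trap of $\Phi_n$ for large $n$. The conditions on $\nabla^2\Phi_n$ and $W_n$ hold automatically if $W_0$ is a trap of $\Phi$.*

*Proof.* Let the ball have radius $3\rho$. At some finite time the flow of $\Phi$ is within $\rho/2$ of $W_0$. By continuous dependence on the vector field, the flow of $\Phi_n$ is within $\rho$ of $W_n$ at that time, for large $n$. On the closed $\rho$-ball around $W_n$, the function $\Phi_n$ is strongly convex, so the flow contracts to $W_n$.

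If $W_0$ is a trap, then $\Phi$ is strongly convex near $W_0$, and so is $\Phi_n$ for large $n$. On every small ball around $W_0$, $\Phi$ is larger on the boundary than at the center. The same eventually holds for $\Phi_n$, which gives the points $W_n$. ∎

**Proof of Theorem 4.2, part 2.** Examples have the form $x=(\xi,\zeta)\in H\times H$. A student is a pair $W=(A,V)\in\mathcal M^2$, with logits $A\xi+V\zeta$. In the final distribution, every example of class $g$ will have $\zeta\in C_g$, so $(0,I)$ separates the data. We normalize weights and lengths at the end.

*Step 1: a trap for $A$.* Let
$$G_0(A)=\sum_{g,i}\big[\Lambda_g(Ac_i)+\Lambda_g(-Ac_i)\big].$$
This function is even, and by (R2) its Hessian at $0$ is positive definite. So $0$ is a trap of $G_0$.

Let $G_1(A)=\sum_g\Lambda_g(A\xi_g)$. By (R2), we can choose the $\xi_g$ so that
$$\nabla G_1(0)=\sum_g\nabla\Lambda_g(0)\xi_g^\top=-\nabla^2G_0(0)[I].$$
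The implicit function theorem gives a stationary point $tI+o(t)$ of $G_0+tG_1$. By Lemma A.4, we can fix a small $t>0$ so that $G=G_0+tG_1$ has an invertible trap $A_0$.

*Step 2: pinning $V$.* Using the data of Lemma A.3, put
$$P(A,V)=\sum_lp_l\,\Lambda_{g_l}(AA_0^{-1}z_l+V\zeta_l),\qquad \Phi_p(A,V)=G(A)+pP(A,V).$$
For $p=0$, the flow from the origin converges to $W_0=(A_0,0)$. We check the other conditions of Lemma A.4 as $p\downarrow0$.

For $p>0$, the stationary points solve
$$\nabla G+p\nabla_AP=0,\qquad \nabla_VP=0.$$
At $p=0$ this system has the solution $W_0$. Its Jacobian there is block triangular with positive definite diagonal blocks. Hence there are solutions $W_p\to W_0$.

On a small fixed ball around $W_0$, we have $\nabla^2G\succeq\kappa I$, $\nabla_V^2P\succeq\kappa I$ and $\|\nabla^2P\|\le C$, for some $\kappa,C>0$. The Hessian of $\Phi_p$ in a direction $(A',V')$ is therefore at least
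$$(\kappa-pC)\|A'\|^2-2pC\|A'\|\|V'\|+p\kappa\|V'\|^2.$$
This form is positive definite for small $p>0$. So $W_p$ is a trap.

Let $x_g=(A_0^{-1}c_{g+1},c_g)$, with indices modulo $L$. This example has class $g$, but $W_0x_g=c_{g+1}$. Fix $p$ small enough that also $W_px_g\in C_{g+1}$ for every $g$.

*Step 3: the distribution.* The function $\Phi_p$ is the objective of a finite weighted set of examples. Let $Z$ be their total weight. The examples in $P$ already have $\zeta\in C_g$, while those in $G$ have $\zeta=0$. Make two changes:

- Give each example of class $g$ in $G$ the second block $\zeta=\delta c_g$.
- For each $g$, add the example $\delta\epsilon x_g$, of class $g$, with weight $Z/(L\epsilon)$.

Up to an additive constant, the added examples contribute $O(\delta)$ in $C^2$ on compact sets, uniformly in $\epsilon\in(0,1)$. The first change also vanishes in $C^2$ on compact sets as $\delta\to0$. By Lemma A.4, a single small $\delta$ gives, for every $\epsilon$, a trap close enough to $W_p$ to misclassify all the $x_g$.

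The added examples carry a fraction $1/(1+\epsilon)\ge1-\epsilon$ of the weight. All lengths are bounded independently of $\epsilon$, and all gaps under $(0,I)$ are $\Omega(\epsilon)$. Normalizing the weights and scaling all examples by a common factor only rescales $W$ and time. ∎

## B Classification of Forward Corrections

Here we prove Theorem 5.1. In both (1) and (2), $\lambda_g$ is convex and continuous as a map $\Delta\to(-\infty,\infty]$, and is smooth in the interior.

**Lemma B.1 (Regularity).** *For every link, the losses (1) and (2) are regular.*

*Proof.* The unique minimizer of $\lambda_g$ is $e_g$. For (1), this follows from Gibbs' inequality and the invertibility of $T$. The loss (2) is strictly convex, and its derivative at $e_g$ toward $e_j$ is
$$b\Big(1-\frac{1-\alpha}{(L-1)a}\Big)\ge0.$$
Outside $C_g$ we have $F_g\le1/2$, while $F(tc_g)\to e_g$ as $t\to\infty$. This proves (R1).

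Every link has $F(0)=u$. The sum $\sum_g\lambda_g(f)$ equals
$$-L\sum_y(u^\top T)_y\log(f^\top T)_y\quad\text{for (1)},\qquad -\sum_y\log(a+bf_y)\quad\text{for (2)}.$$
Each is minimized at $u$, with positive definite Hessian on $H$.

Suppose $v\in H$ is orthogonal to every $\nabla\lambda_g(u)$. For (1), $T$ annihilates the vector with entries $(v^\top T)_y/(u^\top T)_y$, so $v=0$. For (2), we get $\big(\alpha-\frac{1-\alpha}{L-1}\big)v_g=0$ for every $g$, so again $v=0$. The chain rule and the invertibility of $DF(0)$ now give (R2). ∎

**Lemma B.2 (No Reward for Hedging).** *Let $u_g$ be the uniform distribution on the classes other than $g$. If the loss $\lambda_g\circ F$ is monotone for some link, then*
$$\lambda_g(e_j)\le\lambda_g(u_g)\qquad\text{for all }j\ne g. \tag{7}$$

*Proof.* Passing from $te_j$ to $t\sum_{i\ne g}e_i$ only raises wrong logits, so it cannot lower $\Lambda_g$. By Definition 3.1, the two predictions tend to $e_j$ and $u_g$ as $t\to\infty$. ∎

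**Proof of Theorem 5.1.** For $L\ge3$, the point $u_g$ is an average of at least two vertices. The loss (2) is finite and strictly convex, so it violates (7). This proves part 1.

For part 2, assume (7) for the loss (1). We show that $T$ is a replacement matrix. Each class $g$ is of one of two types.

*Type I: $\lambda_g(u_g)=\infty$.* Then $g$ has a private label, meaning a label that $g$ can receive and no other class can.

*Type II: $\lambda_g(u_g)<\infty$.* Let $Y$ be the support of row $g$. Averaging (7) over $j\ne g$ forces equality in Jensen's inequality for every $y\in Y$. Thus, for each $y\in Y$, the entries $T_{jy}$ with $j\ne g$ are equal and positive. The differences of these $L-1$ rows vanish on $Y$, have zero sum, and span a space of dimension $L-2\ge1$. Hence $L-2\le L-|Y|-1$, so $Y=\{r\}$ for some label $r$. Row $g$ is $e_r^\top$, and all other rows have a common entry $\eta>0$ in column $r$.

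At most one class has type II. A second one would have a unit-vector row with a positive entry in column $r$, duplicating row $g$.

If no class has type II, the $L$ private labels exhaust the columns, and $T$ is a permutation matrix. If one class does, the $L-1$ private labels and $r$ exhaust the columns. Every other row then has mass $\eta$ on $r$ and $1-\eta$ on its private label. In both cases $T$ is a replacement matrix.

For part 3, distinct rows $g,j$ of a replacement matrix overlap only in column $r$. There
$$T_{gr}T_{jr}\le\eta<\eta+(1-\eta)f_r=(f^\top T)_r.$$
So (3) is strictly positive for $j\ne g$, and part 1 of Theorem 4.2 applies. ∎

## C Bad Minima at Large Margin

Here we prove Theorem 5.3. For distinct $g,i,j$, write
$$m_0=\lambda_g(e_g),\qquad m_1=\lambda_g\Big(\frac{e_i+e_j}2\Big),\qquad m_2=\lambda_g(e_j).$$
By symmetry and strict convexity of (2), these values do not depend on the indices, $m_0<m_1<m_2$, and $m_1$ is the minimum of $\lambda_g$ on the edge $[e_i,e_j]$.

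Decrease $\delta$ so that the $\delta$-ball around $c_g$ lies in $C_g$. Call an example $(z,\zeta)$ of class $g$ *admissible* if $\|\zeta-c_g\|\le\delta/2$. The block $z$ is unrestricted for now. We fix three constants.

- Choose $M$ so that $\Lambda_g\ge(m_1+m_2)/2$ whenever a wrong logit exceeds all the others by at least $M$.
- For each $g$, fix a basis of $H$ within $\delta/2$ of $c_g$. Choose $R$ so that $\|V\|<R$ whenever $|(V\zeta)_i-(V\zeta)_j|\le M$ for all distinct $g,i,j$ and all $\zeta$ in the basis for $g$. This is possible because $L\ge3$, so every pair $i,j$ occurs.
- Choose $\rho>0$ so that $(I+B)c_2\in C_2$ whenever $\|B\|\le\rho$.

For $N>1$, define the compact neighborhood of $W_0=(I,0)$
$$K=\big\{(s(I+B),V):\ 1/N\le s\le N,\ \operatorname{tr}B=0,\ \|B\|\le\rho,\ \|V\|\le R\big\}.$$

**Claim 1.** *For large $N$, no random $(A,V)$ supported on $\partial K$ satisfies*
$$\mathbf E\,\Lambda_g(Az+V\zeta)\le\Lambda_g(z)\qquad\text{for all admissible examples}. \tag{8}$$

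*Proof.* Suppose (8) holds. Take $z=tv$ with $v\in C_g$, and let $t\to\infty$. The right side tends to $m_0$. By (R1) and Fatou's lemma, $Av\in\overline{C_g}$ almost surely. Using a countable dense set of $v$ and Lemma A.1, we obtain $B=0$ almost surely.

Next take $z=t(c_i+c_j)$ with $g,i,j$ distinct. The right side tends to $m_1$. The prediction on the left approaches the edge $[e_i,e_j]$, so its loss has lower limit at least $m_1$. This lower limit is at least $(m_1+m_2)/2$ if $|(V\zeta)_i-(V\zeta)_j|\ge M$. By Fatou's lemma that event has probability zero. Hence $\|V\|<R$ almost surely.

The only remaining part of $\partial K$ has $s\in\{1/N,N\}$. Let $q=\mathbf P[s=1/N]$ and
$$\kappa=\min_{\|z\|\le R+1}\Lambda_1(z)-m_0>0.$$
Apply (8) to the class-1 examples $(Nc_1,c_1)$ and $(c_2,c_1)$. This gives
$$q\kappa\le\Lambda_1(Nc_1)-m_0,$$
$$qm_0+(1-q)\min_{\|v\|\le R}\Lambda_1(Nc_2+v)\le\Lambda_1(c_2).$$
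As $N\to\infty$, the first inequality forces $q\to0$, so the left side of the second tends to $m_2$. But $\Lambda_1(c_2)<m_2$ by convexity, since $F_1(c_2)>0$. This is a contradiction for large $N$. ∎

**Proof of Theorem 5.3.** Fix such an $N$. In $C(\partial K)$, consider the convex hull of the functions
$$W\mapsto\Lambda_g(Wx)-\Lambda_g(W_0x)$$
over admissible examples. Suppose it contained no strictly positive function. Hahn–Banach separation from the open cone of strictly positive functions, followed by the Riesz representation theorem, would give a probability measure satisfying (8). By Claim 1, some finitely supported admissible distribution therefore has an objective $\Phi$ with $\min_{\partial K}\Phi>\Phi(W_0)$.

Give this distribution weight $\epsilon$, and give weight $1-\epsilon$ to the class-1 example $(tc_2,c_1)$. For large $t$, every student in $K$ assigns that example to class 2. Its loss tends to $m_2$ uniformly on $K$. So for large $t$ the new objective is still larger on $\partial K$ than at $W_0$. Its minimizer over $K$ is an interior point, and hence a local minimum with error at least $1-\epsilon$.

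Finally, multiply the first block of every example by a common factor small enough to make its length at most $\delta/2$. Dividing $A$ by the same factor preserves all predictions and local minima. ∎

## D Convergence of Monotone SLaM

**Proof of Theorem 6.1.** For an example of class $g$, write $z=Wx$, $f=F(z)$, $\tau=1-f_g$ and $p=a+bf_g$. Both $p$ and $1-p$ are at least $a$, so $\beta/2\le p(1-p)\le1/4$. Direct differentiation gives
$$-h'(f_g)=\frac{b^2\tau}{p(1-p)}\in\Big[4\beta^2\tau,\ \frac{2\tau}\beta\Big].$$
Hence the excess loss $\mathbf E[h(f_g)-h(1)]$ lies between $2\beta^2\mathbf E\tau^2$ and $\mathbf E\tau^2/\beta$. It is nonincreasing along the flow, and the error is at most $4\mathbf E\tau^2$. It therefore suffices to reach $\mathbf E\tau^2\le\theta$ once, where $\theta=\beta^3\epsilon/2$.

Set
$$M=\frac{80L^3}{\beta^3\gamma^2\theta^{3/2}},\qquad U=\frac M\gamma W^*.$$
Along the flow, $\frac{d}{dt}\|W-U\|^2=-2\,\mathbf E D$, where $D=\nabla_z[h(F_g(z))]\cdot(z-Ux)$.

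For $j\ne g$, the link (5) satisfies
$$\partial_jF_g=-\frac{f_g^2f_j^2}{\|f\|^2},\qquad z_g-z_j=\frac1{f_j}-\frac1{f_g}\le\frac1{f_j}.$$
By (6), the margin assumption and Cauchy–Schwarz,
$$D\ \ge\ |h'(f_g)|\frac{f_g^2}{\|f\|^2}\sum_{j\ne g}f_j^2\Big(M-\frac1{f_j}\Big)\ \ge\ |h'(f_g)|\frac{f_g^2}{\|f\|^2}\Big(\frac{M\tau^2}L-\tau\Big).$$

Suppose $\|W-U\|\le M/\gamma$, as holds at time 0. Then $\|z\|\le2M/\gamma$. Since $\nu-\max_jz_j\le L$, we get $1/f_g\le L+3M/\gamma\le4M/\gamma$. There are two cases.

- If $\tau\ge2L/M$, then $D\ge\beta^2\gamma^2\tau^3/(8LM)$.
- If $\tau<2L/M$, then $D\ge-2\tau^2/\beta\ge-8L^2/(\beta M^2)$, and also $\beta^2\gamma^2\tau^3/(8LM)\le1/M^2$.

In both cases,
$$D\ge\frac{\beta^2\gamma^2\tau^3}{8LM}-\frac{9L^2}{\beta M^2}.$$

While $\mathbf E\tau^2>\theta$, Jensen's inequality gives $\mathbf E\tau^3>\theta^{3/2}$. By the choice of $M$, it follows that $\mathbf ED\ge L^2/(\beta M^2)\ge1/M^2$. During this period the flow stays in the ball around $U$, and $\|W-U\|^2$ decreases at rate at least $2/M^2$ from its initial value $M^2/\gamma^2$. The period therefore ends by time $M^4/(2\gamma^2)$. ∎
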